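\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setN}{\mathbb{N}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\begin{document}
\begin{frontmatter}
\title{The limits of strong and proper consistency on general estimation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
On a countable parameter space, a consistent posterior guarantees a consistent estimator, a consistent estimator guarantees a strongly consistent one, and a single estimation method succeeds whenever any estimator does. We determine exactly how far these three facts extend. For continuous likelihoods and arbitrarily dependent observations, each of them holds over a Borel parameter space if and only if the space is $\sigma$-compact. Over every other such space, including every infinite-dimensional separable Banach space, all three fail already for regression with independent Gaussian noise. In particular, there is a regression problem that has a consistent estimator at every positive noise level and a strongly consistent estimator at none, and no countable family of methods solves all solvable regression problems. For linear Gaussian problems on Banach spaces we show that consistency can always be upgraded to strong consistency, and give a necessary and sufficient condition for both.
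\end{abstract}
\end{frontmatter}

\section{Introduction}

The question of whether a statistical problem admits a consistent estimator has a long history. For independent and identically distributed (i.i.d.) observations it was answered by Le Cam and Schwartz \cite{LeCamSchwartz}, with related criteria given in \cite{Pfanzagl,DemboPeres} and, for sequential tests, recently in \cite{Ramdas}. In the Bayesian literature, Doob \cite{Doob} proved the posterior consistent at almost every parameter value, and \cite{BLS} connected this to the existence of estimators. For general processes, Kraft \cite{Kraft} studied consistent tests by means of convex hulls, and \cite{MPW} compared several senses in which a family of distributions can be distinguishable. The relation between consistency and strong (almost sure) consistency is understood at two extremes. For i.i.d.\ data, a majority vote over blocks makes a consistent test strongly consistent (see also \cite{Ermakov}). For arbitrarily dependent binary data, Blackwell \cite{Blackwell} showed that no such upgrade exists.

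Brand and Hendrey \cite{BrandHendrey} showed that on discrete problems these distinctions disappear, whatever the dependence between the observations. Convergent likelihood ratios, a consistent posterior, the existence of a consistent estimator and the existence of a strongly consistent estimator are all equivalent. Moreover, their taxonomy of estimators has a best attainable level: Maximum A Posteriori is \emph{properly consistent}, meaning that it is consistent on every problem on which some estimator is.

In this paper we find all Borel parameter spaces over which these conclusions hold, for problems with continuous likelihoods. Our results are the following.
\begin{enumerate}
\item Over a $\sigma$-compact parameter space, posterior consistency in the sense of Doob implies the existence of an estimator that is strongly consistent everywhere, and a form of minimax estimation is properly consistent. This covers all open or closed subsets of Euclidean spaces and their countable unions.
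\item Over every other parameter space, no method is properly consistent. Given countably many methods, there is a Gaussian regression problem that has a strongly consistent estimator but on which all of them are inconsistent.
\item Over every such space there is also a Gaussian regression problem that has a consistent estimator but no strongly consistent estimator. The same regression functions work at every noise level, and for binary observations.
\item This last phenomenon requires nonlinearity. For linear Gaussian problems on a Banach space, one explicit condition characterises the existence of both kinds of estimator.
\item Posterior consistency guarantees a consistent estimator only over $\sigma$-compact spaces, and convergent likelihood ratios guarantee posterior consistency only over countable ones.
\end{enumerate}

The second and third results are the main contributions. Blackwell's processes rely on long-range dependence, and to our knowledge no separation between consistency and strong consistency, valid for all estimators, was known for independent observations. The first and fifth results adapt known ideas, which we credit where they are used. They are needed in order to show that the boundary is exact.

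Section~\ref{S:def} gives the definitions. Section~\ref{S:proper} treats proper consistency and Section~\ref{S:strong} strong consistency. Section~\ref{S:post} treats posterior consistency and collects the results into the complete classification, Theorem~\ref{T:main}.

\section{Definitions}\label{S:def}

\subsection{Estimation Problems}

A \emph{parameter space} is a non-empty Borel subset $\Theta$ of a Polish space. Only its topology matters, so we regard it as a Borel subset of $[0,1]^{\setN}$, with coordinates $e_1,e_2,\ldots$ and metric
\[
\rho(\theta,\theta')=\sum_{j\ge1}2^{-j}|e_j(\theta)-e_j(\theta')|\le 1 .
\]
It is \emph{$\sigma$-compact} if it is a countable union of compact sets. By Baire's theorem, neither the irrational numbers nor any infinite-dimensional separable Banach space is $\sigma$-compact.

\begin{defi}
An \emph{estimation problem} over $\Theta$ is a family $T=(P_\theta)_{\theta\in\Theta}$ of distributions for a sequence $\mathbf{x}=(\mathbf{x}_1,\mathbf{x}_2,\ldots)$ of observations in standard Borel spaces, with each $P_\theta(A)$ Borel in $\theta$. Its $n$th \emph{small sample problem} $T_n$ is the family of distributions $P_\theta^{(1:n)}$ of $\mathbf{x}_{1:n}=(\mathbf{x}_1,\ldots,\mathbf{x}_n)$. The problem is \emph{continuous on} $K\subseteq\Theta$ if $\theta\mapsto P_\theta^{(1:n)}(A)$ is continuous on $K$ for every $n$ and every measurable $A$. It is \emph{continuous} if this holds for $K=\Theta$.
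\end{defi}

By Scheff\'e's lemma, a problem is continuous whenever its likelihood functions are. Our positive results in Section~\ref{S:proper} allow any dependence between the observations. Our counterexamples all come from the following much narrower class.

\begin{defi}\label{D:noise}
A \emph{noise family} is a family $(Q_t)_{t\in[0,1]}$ of distributions on $\setR$, continuous in total variation, such that:
\begin{itemize}
\item $Q_t$ has mean $t$.
\item For some $c>0$, the average of any $m$ independent variables with distributions in the family differs from its mean by $\epsilon$ or more with probability at most $2e^{-cm\epsilon^2}$.
\item $Q_1$ has a density $q$ with respect to $Q_0$, and $\chi=\int q^2\,dQ_0$ is finite.
\end{itemize}
A \emph{regression problem} is given by continuous functions $f_n:\Theta\to[0,1]$. Under $P_\theta$ the observations are independent, and $\mathbf{x}_n$ has distribution $Q_{f_n(\theta)}$.
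\end{defi}

The main example is $Q_t=N(t,\sigma^2)$, for any $\sigma>0$. Binary observations are obtained by taking $Q_t$ to be the distribution on $\{-1,2\}$ with mean $t$. From now on an arbitrary noise family is fixed. Every regression problem is continuous. We refer to i.i.d.\ observations from $Q_0$ as \emph{pure noise}.

\subsection{Estimators}

An \emph{estimator} is a sequence of measurable $\Theta$-valued functions $\hat\theta_n$ of $\mathbf{x}_{1:n}$.

\begin{defi}\label{D:method}
An \emph{estimation method} over $\Theta$ is any rule that assigns a function $\hat\theta_n$ to each small sample problem $T_n$.
\end{defi}

The rule need not be measurable in $T_n$, and it may use a prior, a loss function or any other structure chosen on $\Theta$. Maximum Likelihood, Bayes estimation and Strict Minimum Message Length all yield methods once ties and undefined cases are resolved.

\subsection{Consistency}

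An estimator is \emph{consistent at} $\theta$ if $\hat\theta_n\to\theta$ in $P_\theta$-probability, and \emph{strongly consistent at} $\theta$ if the convergence is $P_\theta$-almost sure. When $\theta$ is not mentioned, the property is required at every $\theta$.

\begin{defi}
We consider four properties of an estimation problem.
\begin{itemize}
\item[(S)] It has a strongly consistent estimator.
\item[(C)] It has a consistent estimator.
\item[(P)] It has \emph{consistent posteriors}: for every prior $\Pi$ on $\Theta$, if $\boldsymbol\theta$ is drawn from $\Pi$ and $\mathbf{x}$ from $P_{\boldsymbol\theta}$, then the posterior given $\mathbf{x}_{1:n}$ almost surely converges weakly to the point mass at $\boldsymbol\theta$.
\item[(L)] It has \emph{convergent likelihood ratios}: for $\theta'\ne\theta$, the likelihood ratio of $\theta'$ to $\theta$ tends to $0$ $P_\theta$-almost surely. Equivalently, the $P_\theta$ are pairwise singular.
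\end{itemize}
A method is \emph{properly consistent} over $\Theta$ if it is consistent on every continuous problem over $\Theta$ that satisfies (C).
\end{defi}

\begin{lemma}\label{L:chain}
Property \textup{(P)} holds if and only if, under every prior, $\boldsymbol\theta$ is almost surely equal to a measurable function of $\mathbf{x}$. Furthermore, \textup{(S)} $\Rightarrow$ \textup{(C)} $\Rightarrow$ \textup{(P)} $\Rightarrow$ \textup{(L)}.
\end{lemma}

\begin{proof}
Apply L\'evy's upward theorem to a countable convergence-determining family of functions. It shows that the posterior almost surely converges to the conditional distribution of $\boldsymbol\theta$ given $\mathbf{x}$. This limit is the point mass at $\boldsymbol\theta$ exactly when $\boldsymbol\theta$ is almost surely a function of $\mathbf{x}$.

Clearly (S) implies (C). A consistent estimator converges to $\boldsymbol\theta$ in probability under any prior, and hence almost surely along a subsequence, which gives (P). Applying (P) to priors on two points gives (L).
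\end{proof}

\section{Proper Consistency}\label{S:proper}

In this section we show that a properly consistent method exists precisely when $\Theta$ is $\sigma$-compact. We first construct the method. We then develop tools for building regression problems over the remaining spaces, and use them to defeat every method there.

\subsection{Minimax Estimation}

Call a $\Theta$-valued measurable function of $\mathbf{x}_{1:n}$ \emph{simple} if it takes finitely many values. For non-empty $K\subseteq\Theta$, let
\[
r_n(K)=\inf_{\varphi\text{ simple}}\ \sup_{\theta\in K}E_\theta\,\rho(\varphi(\mathbf{x}_{1:n}),\theta).
\]
This is non-increasing in $n$ and is determined by $T_n$.

\begin{defi}\label{D:minimax}
Let $\Theta$ be the union of non-empty compact sets $K_1\subseteq K_2\subseteq\cdots$. Let $n_j$ be the least $n$ with $r_n(K_j)<2^{-j}$, or $\infty$ if there is none. When $n_j$ is finite, choose a simple function $\varphi_j$ of $\mathbf{x}_{1:n_j}$ whose risk on $K_j$ is below $2^{-j}$, the choice depending only on $j$ and $T_{n_j}$. Given $n$ observations, the \emph{minimax method} reports $\varphi_j$ for the largest $j\le n$ with $n_j\le n$. If there is no such $j$, it reports a fixed point.
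\end{defi}

The next lemma uses a convexity argument of the kind that goes back to Kraft and Le Cam \cite{Kraft}. Related existence results appear in \cite{Pfanzagl,MPW}.

\begin{lemma}\label{L:uniform}
If $T$ satisfies \textup{(P)} and is continuous on a compact set $K$, then $r_n(K)\to0$.
\end{lemma}

\begin{proof}
The risk function $\theta\mapsto\sum_y\rho(y,\theta)P_\theta(\varphi=y)$ of a simple $\varphi$ is continuous on $K$. Let $\mathcal{R}\subseteq C(K)$ be the convex hull of all these functions, for all sample sizes. Fix $\epsilon>0$ and let $G=\{h\in C(K):\max h<\epsilon\}$, an open convex set.

Suppose that $\mathcal{R}$ misses $G$. By the Hahn--Banach and Riesz theorems there is a non-zero signed measure $\Pi$ on $K$ with $\int h\,d\Pi\le\int R\,d\Pi$ for all $h\in G$ and $R\in\mathcal{R}$. Since $G$ is closed under subtracting non-negative functions, $\Pi$ is positive, and we may normalise it to be a prior. Then $\int R\,d\Pi\ge\epsilon$ for all $R\in\mathcal{R}$.

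By Lemma~\ref{L:chain}, however, $\boldsymbol\theta$ is almost surely a function of $\mathbf{x}$ under $\Pi$. Round this function to a finite $\epsilon/2$-net of $K$, and approximate the level sets of the result by events depending on finitely many observations. This produces a simple $\varphi$ with Bayes risk below $\epsilon$, a contradiction.

Hence there are simple functions $\psi_1,\ldots,\psi_m$ of some $\mathbf{x}_{1:n}$, and weights $w_l\ge0$ summing to $1$, such that the random function $A(y)=\sum_l w_l\rho(y,\psi_l)$ satisfies $E_\theta A(\theta)<\epsilon$ for all $\theta\in K$. Let $\varphi$ be the first of the $\psi_i$ that minimises $A(\psi_i)$. This is simple, and for every $\theta$ the triangle inequality gives
\[
A(\varphi)\le\sum_i w_iA(\psi_i)\le 2A(\theta),\qquad
\rho(\varphi,\theta)\le A(\varphi)+A(\theta)\le3A(\theta).
\]
Therefore $r_n(K)\le3\epsilon$.
\end{proof}

\begin{thm}\label{T:positive}
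Let $\Theta=\bigcup_jK_j$ be as in Definition~\ref{D:minimax}, and let $T$ be continuous on each $K_j$. Then \textup{(P)}, \textup{(C)} and \textup{(S)} are equivalent, and when they hold the minimax method is strongly consistent on $T$. In particular, the minimax method is properly consistent.
\end{thm}

\begin{proof}
Assume (P). By Lemma~\ref{L:uniform} every $n_j$ is finite, so the index $j$ used by the method tends to infinity. Each $\theta$ lies in all but finitely many $K_j$, so $\sum_jE_\theta\,\rho(\varphi_j,\theta)<\infty$, and $\varphi_j\to\theta$ almost surely. The other implications are in Lemma~\ref{L:chain}.
\end{proof}

When $\Theta$ is countable the $K_j$ can be taken finite, and the continuity assumption is vacuous.

\subsection{Constructing Regression Problems}

The failure of $\sigma$-compactness enters our proofs only through the following classical result. A space is \emph{zero-dimensional} if it has a base of sets that are both open and closed.

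\begin{lemma}[Hurewicz's theorem {\cite[Theorems 21.18 and 7.8]{Kechris}}]\label{L:hurewicz}
If a parameter space $\Theta$ is not $\sigma$-compact, then every zero-dimensional Polish space is homeomorphic to a closed subset of $\Theta$.
\end{lemma}

For disjoint non-empty closed sets $A_0,A_1\subseteq\Theta$, we say that an open set $V$ \emph{separates $A_0$ from $A_1$} if it contains $A_0$ and its closure misses $A_1$. The set $\{\theta:\rho(\theta,A_0)<\rho(\theta,A_1)\}$ always does so.

Write $j(n)$ for the largest $j\ge0$ such that $2^j$ divides $n$, and set $e_0\equiv1$.

\begin{lemma}\label{L:local}
Let $F_1\supseteq F_2\supseteq\cdots$ be non-empty closed subsets of $\Theta$ with intersection $F$, and consider the regression problem
\begin{equation}\label{Eq:local}
f_n(\theta)=\rho(\theta,F_n)\,e_{j(n)}(\theta).
\end{equation}
For $\theta\in F$ the observations are pure noise. There is a sequence of decisions on whether $\theta\in F$ that, for every $\theta$, is almost surely eventually correct. There is also an estimator that is strongly consistent at every $\theta\notin F$. In particular, if $F$ is a single point, the problem satisfies \textup{(S)}.
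\end{lemma}

\begin{proof}
The distances $\rho(\theta,F_n)$ increase to a limit $\delta(\theta)$, which is zero exactly on $F$. Let $m_{j,n}$ be the average of the $\mathbf{x}_i$ with $i\le n$ and $j(i)=j$. By the tail bound in Definition~\ref{D:noise} and the Borel--Cantelli lemma, $m_{j,n}\to\delta(\theta)e_j(\theta)$ almost surely. For $\theta\in F$ the same bound shows that $m_{0,n}\le n^{-1/4}$ eventually. We therefore decide that $\theta\in F$ when this inequality holds.

Let $y_n\in[0,1]^{\setN}$ have coordinates $m_{j,n}/m_{0,n}$, truncated to $[0,1]$ and set to $0$ when undefined. For $\theta\notin F$ we have $y_n\to\theta$ almost surely. Take $\hat\theta_n$ to be the first point of a fixed dense sequence in $\Theta$ that lies within $\rho(y_n,\Theta)+1/n$ of $y_n$.
\end{proof}

\begin{defi}
Consider a regression problem over a non-empty closed set $Z\subseteq\Theta$. Its \emph{extension} to $\Theta$ uses at odd times its own regression functions, extended to $\Theta$ by Tietze's theorem. At even times it uses the functions \eqref{Eq:local}, with $F_n=Z$ for all $n$.
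\end{defi}

\begin{lemma}\label{L:extend}
For $\theta\in Z$, extension only adds independent pure noise to the observations. Extension preserves \textup{(C)} and \textup{(L)}. It also preserves the existence of a measurable $g$ with $P_\theta(g(\mathbf{x})=\theta)=1$ for all $\theta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:local}, the even observations eventually decide whether $\theta\in Z$, and yield a strongly consistent estimator outside $Z$. When they indicate that $\theta\in Z$, use the odd observations.
\end{proof}

\subsection{Failure of Proper Consistency}

Split $\{0,1\}^{\setN}$ into the set $Y_0$ of sequences with infinitely many zeros and the countable set $Y_1$ of the others. Give $Y_0$ the product topology and $Y_1$ the discrete topology, and let $Y$ be their topological disjoint union. Because $Y_0$ is a $G_\delta$ set, $Y$ is a zero-dimensional Polish space. Each coordinate is continuous on $Y$.

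The next proof is a diagonal argument in the spirit of \cite{Gold}. The true parameter will be a record of the methods' own behaviour on pure noise.

\begin{thm}\label{T:nomethod}
Suppose $\Theta$ is not $\sigma$-compact, and let $M_1,M_2,\ldots$ be estimation methods over $\Theta$. Then there is a regression problem satisfying \textup{(S)}, and a point $\theta^*\in\Theta$, such that none of the $M_k$ is consistent at $\theta^*$.
\end{thm}

\begin{proof}
By Lemma~\ref{L:hurewicz}, regard $Y^{\setN}$ as a closed subset of $\Theta$. Write its points as $\theta=(\theta^k)_{k\in\setN}$, with $\theta^k=(\theta^k_i)_{i\in\setN}\in Y$. Let $V_k$ separate $\{\theta\in Y^{\setN}:\theta^k\in Y_0\}$ from $\{\theta\in Y^{\setN}:\theta^k\in Y_1\}$.

We define bits $b^k_n$, for all $k$ simultaneously, by recursion on $n$. Given the bits with lower index below $n$, put
\[
F_n=\{\theta\in Y^{\setN}:\theta^k_i=b^k_i\text{ for all $k$ and all $i<n$}\},
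\]
a non-empty closed set, and define $f_n$ by \eqref{Eq:local}. The functions $f_1,\ldots,f_n$ determine $T_n$, and hence the function $\hat\theta^k_n$ chosen by $M_k$. Set $b^k_n=1$ if, on pure noise, $\hat\theta^k_n\in V_k$ with probability at least $1/2$. Otherwise set $b^k_n=0$.

The intersection of the $F_n$ is the single point $\theta^*=(b^k)_{k\in\setN}$. By Lemma~\ref{L:local} the problem satisfies (S), and $P_{\theta^*}$ is pure noise.

If $b^k\in Y_0$, then $V_k$ is a neighbourhood of $\theta^*$, yet $P_{\theta^*}(\hat\theta^k_n\in V_k)<1/2$ for infinitely many $n$. If $b^k\in Y_1$, then $\theta^*$ lies outside the closure of $V_k$, yet $P_{\theta^*}(\hat\theta^k_n\in V_k)\ge1/2$ for all large $n$. In both cases $M_k$ is inconsistent at $\theta^*$.
\end{proof}

Consequently, every method over such a space can be strictly improved. Take a problem $T$ that defeats it, use a consistent estimator for $T$ whenever the small sample problem equals $T_n$, and use the old method otherwise.

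One might hope to escape the theorem by letting the method inspect the entire large sample problem in advance. This does not help if the method is to be Borel. Fix a countable dense set $D\subseteq\Theta$, and identify a regression problem $f=(f_n)$ with its table of values in $W=[0,1]^{\setN\times D}$.

\begin{thm}\label{T:noborel}
Suppose $\Theta$ is not $\sigma$-compact, and let $\Phi_n:W\times\setR^n\to\Theta$ be Borel maps. Then there is a regression problem $f$ satisfying \textup{(S)} on which the estimator $(\Phi_n(f,\cdot))_{n\in\setN}$ is not consistent.
\end{thm}

\begin{proof}
Suppose there is no such problem. Regard $\{0,1\}\times\setN^{\setN}$ as a closed subset of $\Theta$, and let $V$ separate $\{0\}\times\setN^{\setN}$ from $\{1\}\times\setN^{\setN}$. Let $G$ be the set of $f\in W$ for which, on pure noise, the probability that $\Phi_n(f,\mathbf{x}_{1:n})\in V$ tends to $1$. This set is Borel.

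Let $B\subseteq\{0,1\}^{\setN}$ be any Borel set. Every Borel set is a continuous bijective image of a closed subset of $\setN^{\setN}$ \cite[Theorem 13.7]{Kechris}. Applying this to $B$ and its complement gives a closed set $H\subseteq\{0,1\}\times\setN^{\setN}$ and a continuous bijection $\psi:H\to\{0,1\}^{\setN}$, such that $\psi(\theta)\in B$ exactly when the first entry of $\theta$ is $0$.

For $z\in\{0,1\}^{\setN}$, let $f^z$ be the problem \eqref{Eq:local} with $F_n=\{\theta\in H:\psi(\theta)_{1:n}=z_{1:n}\}$. It satisfies (S) and produces pure noise at $\psi^{-1}(z)$. Consistency at this point shows that $z\in B$ if and only if $f^z\in G$. The map $z\mapsto f^z$ is continuous, because $f^z_n$ depends only on $z_{1:n}$.

Thus every Borel subset of $\{0,1\}^{\setN}$ is a continuous preimage of $G$, and so has Borel class at most that of $G$. This contradicts the fact that the Borel hierarchy does not collapse \cite[Theorem 22.4]{Kechris}.
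\end{proof}

Related descriptive set-theoretic limits on learning from noiseless data are studied in \cite{RSS}.

\section{Strong Consistency}\label{S:strong}

We now construct a regression problem that satisfies (C) but not (S). Its observations follow a depth-first search through a forest. Either every tree is finite and no node carries a signal, or the search descends along an infinite path whose nodes all carry one. At any fixed time only the current path needs to be tested, which makes consistency possible. Over the whole search, however, any test that detects all infinite paths can be made to raise infinitely many false alarms on finite trees. The idea of a signal along a path comes from \cite{Maze}, where the graph is fixed. We conclude the section by showing that linear problems admit no such example.

\subsection{The Search Problem}

\begin{defi}
A \emph{search} is a finite or infinite sequence $d$ of positive integers with $d_1=1$ and $d_{m+1}\le d_m+1$. We think of $d_m$ as the depth of the $m$th node visited. For $k\le d_m$, let $a_k(m)$ be the last index $i\le m$ with $d_i=k$. The indices
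\[
a_1(m)<a_2(m)<\cdots<a_{d_m}(m)=m
\]
are the \emph{ancestors} of $m$. In an infinite search, $m$ is \emph{permanent} if $d_i>d_m$ for all $i>m$.
\end{defi}

An index is permanent exactly when it is an ancestor of every later index, and the ancestors of a permanent index are permanent. So if the permanent indices are $s_1<s_2<\cdots$, then
\begin{equation}\label{Eq:trail}
a_k(m)=s_k\qquad\text{for all }m\ge s_k .
\end{equation}

Let $Z_0$ be the set of pairs $(d,\mu)$ in which $d$ is a search with infinitely many entries equal to $1$, and $\mu$ is the zero sequence. Let $Z_1$ be the set of pairs $(d,\mu)$ in which $d$ is a search with infinitely many permanent indices, and $\mu$ is the indicator sequence of these indices.

Both sets are $G_\delta$ subsets of the compact space $\prod_m(\{1,\ldots,m\}\times\{0,1\})$. For $Z_1$, note that ``if $\mu_m=1$ then $m$ is permanent'' is a closed condition, that its converse is open, and that having infinitely many ones is a $G_\delta$ condition. The topological disjoint union $Z$ of $Z_0$ and $Z_1$ is therefore a zero-dimensional Polish space.

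\begin{defi}
The \emph{search problem} is the regression problem over $Z$ whose observations arrive in rounds. Round $n$ consists of an observation $\mathbf{y}_n$ with mean $\mu_n$, together with, for each pair $1\le k\le i\le n$, an observation with mean $\mathbf{1}\{d_i=k\}$.
\end{defi}

The regression functions are continuous, take only the values $0$ and $1$, and do not depend on the noise family. The distribution of the first $n$ rounds depends only on $d_{1:n}$ and $\mu_{1:n}$.

\begin{lemma}\label{L:weak}
The search problem satisfies \textup{(C)}.
\end{lemma}

\begin{proof}
We define the estimate after $2m$ rounds, and keep it until the next even round ends. At that point each of the at most $m^2$ indicators $\mathbf{1}\{d_i=k\}$ with $i\le m$ has been observed more than $m$ times. Rounding the averages recovers $d_{1:m}$ except with probability at most $2m^2e^{-cm/4}$. It therefore suffices to give a consistent estimator that is told $d_{1:m}$.

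Let $B_m$ be the event
\[
\max_{k\le d_m}\ \prod_{i=1}^k q\bigl(\mathbf{y}_{a_i(m)}\bigr)\ \ge\ a_1(m).
\]
On $B_m$, report the point of $Z_1$ whose search is $(d_1,\ldots,d_m,d_m+1,d_m+2,\ldots)$. Otherwise, report the point of $Z_0$ whose search is $(d_1,\ldots,d_m,1,1,\ldots)$.

Suppose $\theta\in Z_0$. The ancestors of $m$ are not random, so the products form a non-negative martingale in $k$ with mean $1$. The maximal inequality gives $P_\theta(B_m)\le1/a_1(m)$. This tends to $0$, because $d$ has infinitely many entries equal to $1$. Off $B_m$, the estimate lies in $Z_0$ and agrees with $\theta$ in the first $m$ coordinates.

Suppose $\theta\in Z_1$. The $\mathbf{y}_{s_i}$ are i.i.d.\ from $Q_1$, and $\int\log q\,dQ_1>0$ because $Q_1\ne Q_0$. Hence, almost surely, $\prod_{i\le k}q(\mathbf{y}_{s_i})\ge s_1$ for some $k$. By \eqref{Eq:trail}, $B_m$ then occurs for all $m\ge s_k$. On $B_m$, the permanent indices of the reported search that are at most $m$ are the ancestors of $m$. So, again by \eqref{Eq:trail}, the estimate agrees with $\theta$ in the first $s_l$ coordinates whenever $m\ge s_l$.
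\end{proof}

\subsection{Failure of Strong Consistency}

\begin{lemma}\label{L:alarm}
Let $S_n\in\{0,1\}$ be a measurable function of the first $n$ rounds of the search problem, where each round may be augmented by independent pure noise. Suppose that $P_\theta(S_n=1)\to1$ for every $\theta\in Z_1$. Then for all $\theta$ in a dense $G_\delta$ subset of $Z_0$,
\[
P_\theta(S_n=1\text{ for infinitely many }n)=1 .
\]
\end{lemma}

\begin{proof}
Let $w$ be a finite search of length $|w|$, and let $A\subseteq\{1,\ldots,|w|\}$. Write $P_{w,A}$ for the product distribution of the first $|w|$ rounds when the depths are $w$ and $\mu$ is the indicator of $A$. Fix $N\in\setN$ and let
\[
u_N(w,A)=P_{w,A}(S_n=0\text{ for all $n$ with }N<n\le|w|).
\]

Call $(w,A)$ a \emph{position of depth $0$} if $A=\emptyset$. Call it a \emph{position of depth $k\ge1$} if the last entry of $w$ is $k$ and $A$ is the set of ancestors of $|w|$. A \emph{continuation} of a position of depth $k$ is a finite search obtained from $w$ by appending zero or more entries, all greater than $k$. The \emph{value} of a position is
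\[
U(w,A)=\inf\{u_N(w',A):w'\text{ is a continuation of }(w,A)\}.
\]

\emph{Claim.} For every position $(w,A)$ of depth $k$ and every $\epsilon>0$, there is a position $(w^+,A^+)$ of depth $k+1$ such that $w^+$ is a continuation of $(w,A)$, $A^+=A\cup\{|w^+|\}$, and
\begin{equation}\label{Eq:claim}
U(w^+,A^+)\ge U(w,A)-\epsilon .
\end{equation}

To prove this, write $\beta=U(w,A)$ and choose a continuation $w'$ with $u_N(w',A)\le\beta+\epsilon^2/\chi$. Let $w^+$ be $w'$ followed by the entry $k+1$, and let $v=|w^+|$. This is a search, because the last entry of $w'$ is at least $k$. The ancestors of $v$ form the set $A^+=A\cup\{v\}$.

Let $w''$ be any continuation of $(w^+,A^+)$. It is also a continuation of $(w,A)$, so $u_N(w'',A)\ge\beta$. Let $E$ be the event that $S_n=0$ for all $N<n\le|w'|$, but not for all $N<n\le|w''|$. Then
\[
P_{w'',A}(E)=u_N(w',A)-u_N(w'',A)\le\epsilon^2/\chi .
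\]
The distributions $P_{w'',A^+}$ and $P_{w'',A}$ differ only in the observation $\mathbf{y}_v$, and the first has density $q(\mathbf{y}_v)$ with respect to the second. By the Cauchy--Schwarz inequality,
\[
P_{w'',A^+}(E)\le\sqrt{\chi\,P_{w'',A}(E)}\le\epsilon .
\]
The two distributions agree on the first $|w'|$ rounds, so
\[
u_N(w'',A^+)=u_N(w',A)-P_{w'',A^+}(E)\ge\beta-\epsilon .
\]
Taking the infimum over $w''$ proves \eqref{Eq:claim}.

We now show that every position $(w,\emptyset)$ has value $0$. Suppose its value is $\beta>0$. Apply the claim repeatedly, with $\epsilon=\beta2^{-k-2}$ at depth $k$. This gives positions $(w_k,A_k)$ of every depth $k$, each of value at least $\beta/2$. The $w_k$ are initial segments of an infinite search $d$, in which every entry after index $|w_k|$ exceeds $k$. So for $k\ge1$ the index $|w_k|$ is permanent, and the permanent indices up to $|w_k|$ are exactly those of $A_k$.

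Thus $d$ defines a point $\theta\in Z_1$ under which the first $|w_k|$ rounds have distribution $P_{w_k,A_k}$. It follows that
\[
P_\theta(S_n=0\text{ for all }n>N)=\lim_{k\to\infty}u_N(w_k,A_k)\ge\beta/2 ,
\]
contradicting the assumption that $P_\theta(S_n=1)\to1$.

Finally, for $N,r\in\setN$, let $O_{N,r}$ be the set of $(d,\mu)\in Z_0$ such that $u_N(d_{1:m},\emptyset)<1/r$ for some $m$. This set is open. It is also dense: by what we have just shown, any finite search can be continued until $u_N$ is below $1/r$, and it can then be completed with ones. By Baire's theorem the intersection of the $O_{N,r}$ is a dense $G_\delta$ subset of $Z_0$. For $\theta$ in this intersection and every $N$, the probability that $S_n=0$ for all $n>N$ is zero.
\end{proof}

\begin{thm}\label{T:gap}
Suppose $\Theta$ is not $\sigma$-compact. Then there are continuous functions $f_n:\Theta\to[0,1]$ such that, for every noise family, the resulting regression problem has a consistent estimator but no strongly consistent estimator. In fact, for every consistent estimator there is a $\theta$ with $P_\theta(\hat\theta_n\to\theta)=0$.
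\end{thm}

\begin{proof}
Regard $Z$ as a closed subset of $\Theta$ by Lemma~\ref{L:hurewicz}, and take the extension of the search problem. Its regression functions do not depend on the noise family. It satisfies (C) by Lemmas \ref{L:weak} and~\ref{L:extend}.

Given a consistent estimator, let $V$ separate $Z_0$ from $Z_1$, and let $S_n=1$ when the estimate at the end of round $n$ lies outside $V$. For $\theta\in Z$ the observations added by the extension are pure noise, and for $\theta\in Z_1$ consistency gives $P_\theta(S_n=1)\to1$. By Lemma~\ref{L:alarm} there is a $\theta\in Z_0$ for which, almost surely, the estimate leaves the neighbourhood $V$ of $\theta$ infinitely often.
\end{proof}

With Gaussian noise, replicating each observation a fixed number of times only changes $\sigma$. No such replication, therefore, makes strong consistency attainable.

\subsection{Linear Problems}

\begin{defi}
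In a \emph{linear problem}, $\Theta\ne\{0\}$ is a separable real Banach space and $\mathbf{x}_i=f_i(\theta)+\xi_i$, where the $f_i$ are bounded linear functionals and the $\xi_i$ are i.i.d.\ standard normal. We write $\|\theta\|_n^2=\sum_{i\le n}f_i(\theta)^2$.
\end{defi}

Consistent estimation of individual functionals in models of this kind was studied in \cite{Li}. Condition \eqref{Eq:linear} below is a statistical counterpart of the norming condition for deterministic ill-posed problems \cite{VPP}.

\begin{thm}\label{T:linear}
For a linear problem, \textup{(C)} and \textup{(S)} are both equivalent to the existence of an $R>0$ such that
\begin{equation}\label{Eq:linear}
\lim_{n\to\infty}\ \inf_{\|\eta\|\le1}\|\theta-\eta\|_n=\infty\qquad\text{whenever }\|\theta\|>R .
\end{equation}
\end{thm}

\begin{proof}
\emph{\textup{(C)} implies \eqref{Eq:linear}}: Given a consistent estimator, the closed sets
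\[
\{\theta:P_\theta(\|\hat\theta_n\|\le k)\ge1/2\text{ for all }n\ge k\},\qquad k\in\setN,
\]
cover $\Theta$. By Baire's theorem one of them contains a closed ball, say with centre $\theta_0$ and radius $s>0$. For this $k$, put $R=(k+\|\theta_0\|)/s$ and $E_n=\{\|\hat\theta_n\|\le k\}$. If $\|\theta\|>R$ then $\|\theta_0+s\theta\|>k$, so $P_{\theta_0+s\theta}(E_n)\to0$. For $\|\eta\|\le1$ and $n\ge k$, the Cauchy--Schwarz inequality gives
\[
\tfrac14\le P_{\theta_0+s\eta}(E_n)^2\le P_{\theta_0+s\theta}(E_n)\exp\bigl(s^2\|\theta-\eta\|_n^2\bigr),
\]
and \eqref{Eq:linear} follows.

\emph{\eqref{Eq:linear} implies \textup{(S)}}: Put $\kappa=1/(2R)$, and let $(u_j)$ be a sequence every tail of which is dense in the unit sphere. Choose $n_1<n_2<\cdots$ so that, under the map $(f_1,\ldots,f_{n_j})$, the image of $u_j/\kappa$ has Euclidean distance at least $j$ from the image of the unit ball. The latter image is convex. Hence there is a Euclidean unit vector $\alpha$, depending on $j$, for which $\Lambda_j=\sum_{i\le n_j}\alpha_if_i$ satisfies
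\[
\Lambda_j(u_j)/\kappa\ge\|\Lambda_j\|+j .
\]
It follows that $\|\Lambda_j\|\ge\kappa j$, and that $\lambda_j=\Lambda_j/\|\Lambda_j\|$ satisfies $\lambda_j(u_j)\ge\kappa$. By the choice of $(u_j)$,
\begin{equation}\label{Eq:norming}
\limsup_{j\to\infty}|\lambda_j(v)|\ge\kappa\|v\|\qquad\text{for all }v\in\Theta .
\end{equation}
The statistic $z_j=\sum_{i\le n_j}\alpha_i\mathbf{x}_i/\|\Lambda_j\|$ has mean $\lambda_j(\theta)$ and variance at most $(\kappa j)^{-2}$. These variances are summable, so $z_j-\lambda_j(\theta)\to0$ almost surely. We work on this event.

Let $(v_i)$ be a sequence every tail of which is dense in $\Theta$. For $k,J\in\setN$, let $i(k,J)$ be the least $i$ such that
\[
|z_j-\lambda_j(v_i)|\le\kappa2^{-k}\qquad\text{for all $j$ with }i\le j\le J,
\]
and write $y_{k,J}=v_{i(k,J)}$. The index $i(k,J)$ is non-decreasing in $J$. It is also bounded, because any sufficiently large $i$ with $\|v_i-\theta\|\le\kappa2^{-k-1}$ qualifies for every $J$. So $y_{k,J}$ is eventually equal to some $y_k$, and \eqref{Eq:norming} gives $\|y_k-\theta\|\le2^{-k}$.

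For sample sizes $n_J\le n<n_{J+1}$, report $y_{l,J}$, where $l\le J$ is the largest integer such that $\|y_{k+1,J}-y_{k,J}\|\le2^{1-k}$ for all $k<l$. Fix $k$. Once $J\ge k$ and $y_{1,J},\ldots,y_{k,J}$ have reached their limits, we have $l\ge k$. The estimate is then within $2^{-k}+\sum_{h\ge k}2^{1-h}=5\cdot2^{-k}$ of $\theta$. This proves (S), which in turn implies (C).
\end{proof}

\begin{cor}
For linear problems on a reflexive space, and in particular on a Hilbert space, \textup{(L)}, \textup{(P)}, \textup{(C)} and \textup{(S)} are equivalent.
\end{cor}

\begin{proof}
We show that (L) implies \eqref{Eq:linear} with $R=1$. Otherwise, since $\|\cdot\|_n$ increases with $n$, there are $\|\theta\|>1$ and $M<\infty$ for which all the sets $\{\eta:\|\eta\|\le1,\ \|\theta-\eta\|_n\le M\}$ are non-empty. These sets are nested and weakly compact, so they share a point $\eta\ne\theta$. Then $\sum_if_i(\theta-\eta)^2\le M^2$, so $P_\theta$ and $P_\eta$ are equivalent, contradicting (L).
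\end{proof}

\section{Posterior Consistency}\label{S:post}

It remains to show that the other two implications of Lemma~\ref{L:chain} can be reversed only over the spaces named in the introduction. The first example rests on the category argument familiar from \cite{LeCamSchwartz,Cover,DemboPeres}.

\begin{lemma}\label{L:PnotC}
If $\Theta$ is not $\sigma$-compact, some regression problem over $\Theta$ satisfies \textup{(P)} but not \textup{(C)}.
\end{lemma}

\begin{proof}
Regard $Y$ as a closed subset of $\Theta$, and take the extension of the problem $f_n(\theta)=\theta_{j(n)+1}$ over $Y$. Each coordinate is observed infinitely often, and the identity map from $\{0,1\}^{\setN}$ to $Y$ is Borel. So one measurable function of $\mathbf{x}$ almost surely recovers every $\theta\in Y$, and (P) follows from Lemmas \ref{L:extend} and~\ref{L:chain}.

Suppose there is a consistent estimator, and let $V$ separate $Y_0$ from $Y_1$. For $\theta\in Y$, the probability $P_\theta(\hat\theta_n\in V)$ depends on finitely many coordinates of $\theta$, so it is continuous in the product topology of $\{0,1\}^{\setN}$. These functions converge pointwise to the indicator of $Y_0$, which is nowhere continuous in that topology. By Baire's theorem this is impossible.
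\end{proof}

It is known that pairwise singular distributions need not be distinguishable as a family \cite{MPW}. The following regression version uses the second moment calculation for paths in a tree found in \cite{Maze}.

\begin{lemma}\label{L:LnotP}
If $\Theta$ is uncountable, some regression problem over $\Theta$ satisfies \textup{(L)} but not \textup{(P)}.
\end{lemma}

\begin{proof}
Fix an integer $b>\chi$. Every uncountable Borel set contains a Cantor set \cite[Theorem 13.6]{Kechris}, so we may regard $K=\{0,1\}\times\{1,\ldots,b\}^{\setN}$ as a compact subset of $\Theta$. Take one observation $\mathbf{x}_v$ for each non-empty finite initial segment $v$ of a point of $K$. Let its mean be $1$ if $\theta$ begins with $v$, and $0$ otherwise. For distinct $\theta,\theta'\in K$, infinitely many observations have mean $1$ under $\theta$ and mean $0$ under $\theta'$. Thus (L) holds over $K$, and hence for the extension.

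Take the uniform prior on $K$, and let $M_i$ be the distribution of $\mathbf{x}$ given that $\boldsymbol\theta$ begins with $i$. On the observations with $|v|\le m$, the density of $M_i$ relative to pure noise is the average of $\prod_vq(\mathbf{x}_v)$ over paths of length $m$ beginning with $i$. Two independent such paths share at least $k$ nodes with probability at most $b^{1-k}$. The second moment of the density is therefore at most $\sum_{k\ge1}\chi^kb^{1-k}<\infty$.

By martingale convergence, $M_i$ has a density $D_i$ relative to pure noise. The variables $D_0$ and $D_1$ depend on disjoint sets of observations, so under pure noise $E(D_0D_1)=1$. Hence $M_0$ and $M_1$ are not singular, and the first entry of $\boldsymbol\theta$ is not a function of $\mathbf{x}$. By Lemma~\ref{L:chain}, (P) fails.
\end{proof}

We can now state the complete classification.

\begin{thm}\label{T:main}
For a parameter space $\Theta$, the following are equivalent:
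\begin{enumerate}
\item $\Theta$ is $\sigma$-compact.
\item Every continuous problem over $\Theta$ with consistent posteriors has a consistent estimator.
\item Every continuous problem over $\Theta$ with a consistent estimator has a strongly consistent estimator.
\item There is a properly consistent estimation method over $\Theta$.
\end{enumerate}
Moreover, convergent likelihood ratios imply consistent posteriors for all continuous problems over $\Theta$ if and only if $\Theta$ is countable. All of these equivalences remain true if only regression problems with one fixed noise family are considered.
\end{thm}

\begin{proof}
Condition 1 implies conditions 2, 3 and 4 by Theorem~\ref{T:positive}. If it fails, then they fail by Lemma~\ref{L:PnotC}, Theorem~\ref{T:gap} and Theorem~\ref{T:nomethod} respectively, and in each case the counterexample is a regression problem.

Countably many pairwise singular distributions are carried by pairwise disjoint sets, so for countable $\Theta$ property (L) implies (P) by Lemma~\ref{L:chain}, in agreement with \cite{BrandHendrey}. For uncountable $\Theta$ the implication fails by Lemma~\ref{L:LnotP}.
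\end{proof}

\end{document}
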